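# Bounded Swaps Suffice for K-Adaptability with Distance-Like Recourse Costs under Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $K$-adaptability with recourse, one prepares $K$ integer decisions, chooses among them once the parameters are known, and then optimizes the continuous variables. The problem contains metric $K$-median, so it has no approximation scheme unless P = NP, even when the feasible decisions are listed explicitly. We show that log-concavity removes this obstacle when costs are *distance-like*, meaning that they are Lipschitz in some norm and satisfy a matching growth condition with constant $\kappa$. If the parameter follows a mixture of $J$ log-concave distributions, then every candidate set that cannot be improved by exchanging $(2J)^{O((\kappa/\varepsilon)^5)}$ of its members is $(1+\varepsilon)$-optimal. The swap size does not depend on $K$, the dimension, the norm or the feasible set. For fixed $J$ and $\kappa$, with known mixture weights and samples from each component, this gives a randomized polynomial-time approximation scheme over any explicit pool of decisions. It also gives one for Euclidean $K$-means of a log-concave distribution, with $K$ and the dimension both part of the input. Finally, for Lipschitz costs and one log-concave distribution, the worst-case integrality gap of the assignment formulation is $\Theta(1/\log K)$ times the spread of the distribution.

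**Keywords:** Stochastic integer optimization, K-adaptability, Local search, Log-concave measures

## 1 Introduction

Consider mixed-integer programs indexed by a parameter $\omega\in\mathbb R^m$. A decision $x$ from a finite set $X$, typically a subset of $\{0,1\}^p$, has cost

$$f(\omega,x)=c(\omega)^\top x+\min_y\{d(\omega)^\top y:\ T(\omega)x+W(\omega)y\ge h(\omega)\}.\tag{1}$$

For random $\omega$, Aakash, Luedtke and Michini (2026) introduced the $K$-adaptable problem with recourse,

$$z_K=\min_{S\subseteq X,\ 1\le |S|\le K} z(S),\qquad z(S)=\mathbb E\Big[\min_{x\in S}f(\omega,x)\Big].\tag{$K$-SR}$$

The difficulty is that the $K$ decisions must complement one another. In the experiments of Aakash et al., formulations that optimize all $K$ decisions together often fail to close the optimality gap. Yet generating decisions one at a time, and then selecting among them, leaves average integrality gaps of only 0.01% to 0.26%. Worst-case theory suggests no such behavior. The selection step alone contains metric $K$-median, which is hard to approximate within any factor below $1+2/e$ (Jain et al. 2002).

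We therefore ask: *how many of the $K$ decisions have to be optimized jointly?* For distance-like costs and log-concave uncertainty, a number independent of $K$ and of the size of the problem suffices for any fixed accuracy. Log-concave distributions include correlated and convexly truncated Gaussians, products of exponentials, and uniform distributions on convex bodies.

*Related literature.* Finite adaptability originates in robust optimization (Bertsimas and Caramanis 2010). Stochastic versions were studied by Buchheim and Pruente (2019), Malaguti et al. (2022) and Khir et al. (2026). Drygala et al. (2024) give a constant-factor approximation for matroids with independent 0–1 weights.

The closest results concern clustering. For metric $K$-median, exchanging $s$ centers at a time has worst-case ratio $3+2/s$ (Arya et al. 2004), and a recent preprint attains $1+2/e+\varepsilon$ (OpenAI 2026). Euclidean $K$-means is APX-hard (Awasthi et al. 2015) and has a $(3+\ln2+\varepsilon)$-approximation (Anand et al. 2026). Approximation schemes are known for fixed $K$ (Kumar et al. 2010). Local search is an approximation scheme in bounded dimension and in minor-free graphs (Friggstad et al. 2019, Cohen-Addad et al. 2019), and on instances with a stable cluster structure (Cohen-Addad and Schwiegelshohn 2017). On the real line, a log-concave density has a unique locally optimal quantizer (Kieffer 1983). We know of no earlier approximation scheme for log-concave distributions with both $K$ and the dimension unbounded.

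Our proof uses the method of balanced test swaps from Friggstad et al. (2019) and Cohen-Addad et al. (2019). The new part is how the swaps are constructed without a bound on the dimension.

*Our contributions.* Section 2 states the assumptions. In Section 3.1 we prove that, for distance-like costs and mixtures of boundedly many log-concave distributions, local optima under bounded swaps are nearly optimal (Theorem 1). Section 3.2 derives algorithms. For an implicitly given $X$, the result is a reduction to polynomially many problems with a bounded number of candidate vectors, which may themselves be NP-hard. For an explicit $X$, it is a polynomial-time approximation scheme.

Section 3.3 bounds the integrality gap of the assignment formulation for Lipschitz costs and one log-concave distribution (Theorem 2), and shows that the bound has the right order. It also shows that Theorem 1 needs the growth condition and needs swaps of size exponential in $1/\varepsilon$.

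*Notation.* We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The closed ball in a given norm $\|\cdot\|$ is $B(t,r)$. A *scale* is a number $2^k$ with $k\in\mathbb Z$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Formulations

### 2.1 Assumptions

A finite Borel measure $\nu$ on $\mathbb R^m$ is *log-concave* if

$$\nu(E)\ge\nu(A)^{1-\tau}\nu(B)^{\tau}\tag{2}$$

whenever $\tau\in[0,1]$ and $A,B,E$ are Borel sets with $\nu(A),\nu(B)>0$ and $E\supseteq(1-\tau)A+\tau B$. Such a measure has convex support. When applying (2), we always intersect $A$ and $B$ with that support.

Let $\omega$ have law $\mu$, carried by a closed set $\Omega\subseteq\mathbb R^m$. Write $f(\omega,x)=g_x(\omega)^q$, where $g_x\ge0$ and $q\in[1,2]$. Linear recourse has $q=1$, and $q=2$ covers $K$-means. We assume the following for some norm and some $\kappa\ge1$.

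- **(A1)** $\mu=\sum_{\ell\in[J]}\pi_\ell\mu_\ell$, where $\pi_\ell>0$ and each $\mu_\ell$ is a log-concave probability measure.
- **(A2)** $|g_x(\omega)-g_x(\omega')|\le\|\omega-\omega'\|$ for all $x\in X$ and $\omega,\omega'\in\Omega$.
- **(A3)** $\|\omega-\omega'\|\le\kappa\,(g_x(\omega)+g_x(\omega'))$ for all $x\in X$ and $\omega,\omega'\in\Omega$.

We call costs satisfying (A2) and (A3) *distance-like*. Condition (A2) says that recourse absorbs a change of the parameter at a bounded price. Condition (A3) says that no decision is cheap at two distant realizations. The proofs use no other property of (1).

*Example 1 (complete fixed recourse).* Let $f(\omega,x)=c^\top x+\psi(\omega-Tx)$ with $c^\top x\ge0$ on $X$. Suppose that $\psi(u)=\min\{d^\top y:Wy=u,\ y\ge0\}$ is finite everywhere and that $d>0$. Since $\psi$ is sublinear, (A2) and (A3) hold with

$$\|u\|=\max\{\psi(u),\psi(-u)\},\qquad \kappa=\max_{u\ne0}\psi(-u)/\psi(u).$$

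For simple recourse, $\kappa$ is the largest ratio, in either order, between the shortage and surplus costs of an item.

*Example 2 (facility location).* Take the capacitated model of Aakash et al. with demands $\omega\ge0$, nonnegative opening costs, unit delivery costs at least $a>0$ and shortage penalty $\alpha\ge a$. Extra demand can be left unserved, and each unit of demand costs at least $a$. So the conditions hold with the norm $\alpha\|\cdot\|_1$ and $\kappa=\alpha/a$.

*Example 3 (clustering).* For $g_x(\omega)=\|\omega-x\|$ we have $\kappa=1$. The cases $q=1$ and $q=2$ are $K$-median and $K$-means in an arbitrary norm.

By (A2) and (A3), each $g_x$ is continuous and coercive. Fix a minimizer $t_x\in\Omega$. Then

$$\|\omega-t_x\|\le2\kappa\,g_x(\omega)\qquad(\omega\in\Omega).\tag{3}$$

We also use the inequality of Lovász and Simonovits (1993), in the form stated by Fradelizi (2009, inequality (2)). For a log-concave probability measure $\nu$, any norm and any $a\ge1$,

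$$1-\nu(B(t,ar))\le\big(1-\nu(B(t,r))\big)^{(a+1)/2}.\tag{4}$$

In particular, all moments of $\nu$ are finite. Taking logarithms, and using $v\le-\log(1-v)\le2v$ on $[0,1/2]$, gives

$$\nu(B(t,r))\le\frac{4r}{R}\,\nu(B(t,R))\qquad\text{if }0<r\le R\text{ and }\nu(B(t,R))\le\tfrac12.\tag{5}$$

### 2.2 Swaps and the assignment formulation

A *candidate set* is a nonempty subset of $X$ with at most $K$ elements. Candidate sets $S$ and $S'$ are *$s$-neighbors* if $|S\setminus S'|\le s$ and $|S'\setminus S|\le s$.

On scenarios $\omega^j$ with weights $p_j$, once the members to be removed are fixed, the best neighbor is found by solving

$$\min_{x^1,\dots,x^u\in X}\ \sum_j p_j\min\{\lambda_j,f(\omega^j,x^1),\dots,f(\omega^j,x^u)\},\qquad u\le s.\tag{6}$$

Here $\lambda_j$ is the best cost among the retained members, or $+\infty$ if there are none. For $u=1$, this is the pricing problem of Aakash et al.

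The relaxation of their assignment formulation, written for the distribution $\mu$, is

$$z_K^{\rm LP}=\inf\Big\{\mathbb E\sum_{v\in X}\rho_v(\omega)f(\omega,v):\ \sum_v\rho_v(\omega)=1,\ \ 0\le\rho_v(\omega)\le\sigma_v,\ \ \sum_v\sigma_v\le K\Big\}.\tag{7}$$

## 3 Solution methods

### 3.1 Local search

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), let $0<\varepsilon\le1$, and let $s\ge(2J)^{C(\kappa/\varepsilon)^5}$. If a candidate set $S$ satisfies*

$$z(S')\ge\Big(1-\frac{\varepsilon}{30K}\Big)z(S)\qquad\text{for every $s$-neighbor $S'$ of $S$,}\tag{8}$$

*then $z(S)\le(1+\varepsilon)z_K$.*

The proof sets aside a small part of $S$ as a reserve that no swap removes. Only realizations at which some member of $S$ clearly beats the reserve then need attention, and we cut these into pieces. Pieces whose small neighborhoods have much larger measure carry little cost in total. Around every other piece, log-concavity limits the growth of balls. Balls with limited growth can be separated into bounded groups, as in bounded dimension, and these groups define the swaps.

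It is convenient to work with *lists* of exactly $K$ entries of $X$, with repetitions allowed. For a list $S$, let $g_S=\min_{i\in S}g_i$. Partition $\Omega$ into cells $V_i$ by the minimizing entry, breaking ties by index. Let $g_{(n)}(\omega)$ be the $n$-th smallest of the values $g_i(\omega)$, with $g_{(n)}=\infty$ for $n>K$. We repeatedly use the bound $\sum_{r\le u}r^q\le2u^q$, where the sum is over scales.

**Lemma 1.** *Every list $S$ has entries $a_1,\dots,a_J$, called anchors, such that for all $\ell\in[J]$ and $n\ge1$,*

$$\int\min\{g_{(n)},g_{a_\ell}\}^q\,d\mu_\ell\le C\kappa^2n^2\int g_S^q\,d\mu_\ell.$$

*Hence $b_n:=\min\{g_{(n)},g_{a_1},\dots,g_{a_J}\}$ satisfies $\mathbb E\,b_n^q\le C\kappa^2n^2z(S)$.*

*Proof.* Write $\nu=\mu_\ell$. Let $m_i$ be the smallest $u$ with $\nu(g_i\le u)\ge1/2$, and choose the entry $a=a_\ell$ to minimize $m_a$.

Suppose $t\in\Omega$ and $\nu(B(t,R))>1/2$. The best entry $i$ at $t$ has $m_i\le g_S(t)+R$, and the ball meets $\{g_a\le m_a\}$. Therefore

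$$\nu(B(t,R))>\tfrac12\quad\Longrightarrow\quad g_a(t)\le g_S(t)+2R.\tag{9}$$

The function $\beta=\min\{g_{(n)},g_a\}$ is 1-Lipschitz. Put $H=2000\kappa n$, and partition $F=\{\beta>Hg_S\}$ into the sets

$$F_{i,r}=\{\omega\in F\cap V_i:\ r\le\beta(\omega)<2r\},$$

where $r$ is a scale. On $F_{i,r}$ we have $g_i<2r/H$, so this set has diameter at most $4\kappa r/H$ by (A3).

For each nonempty $F_{i,r}$, pick a point $t$ in it and let $B_{i,r}=B(t,r/4)$. Since $g_S(t)<r/4$ and $g_a(t)\ge r$, (9) gives $\nu(B_{i,r})\le1/2$. By (5),

$$\nu(F_{i,r})\le\frac{64\kappa}{H}\,\nu(B_{i,r}).$$

On $B_{i,r}\cap\Omega$ we have $g_i<r/2<3r/4\le\beta\le g_{(n)}$. So a point $\omega\in\Omega$ lies in fewer than $n$ of these balls at each scale, and only at scales $r\le4\beta(\omega)/3$. It follows that

$$\int_F\beta^q\,d\nu\le\frac{64\kappa}{H}\sum_{i,r}(2r)^q\nu(B_{i,r})\le\frac{128\kappa n}{H}\Big(\frac83\Big)^2\int\beta^q\,d\nu\le\frac12\int\beta^q\,d\nu.$$

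The integral is finite, and $\beta\le Hg_S$ outside $F$. Thus $\int\beta^q\,d\nu\le2H^2\int g_S^q\,d\nu$. $\square$

The next lemma provides the reserve. It also shows that a small fraction of any list can be discarded cheaply.

**Lemma 2.** *Let $S$ be a list, and let $0<\eta\le1/56$ satisfy $\eta K\ge J$.*

*(a) There is a nonempty sublist $S_0$ with $|S_0|\le4\eta K$ such that $b=g_{S_0}$ and $\xi(\omega)=|\{i\in S:g_i(\omega)<b(\omega)\}|$ satisfy $\mathbb E[\xi\,b^q]\le C\kappa^2\eta^{-3}z(S)$.*

*(b) There is a nonempty sublist $S_1$ with $|S_1|\le(1-7\eta)K$ and $z(S_1)\le(1+C\kappa^2\eta)z(S)$.*

*Proof.* We mark entries independently at random. At each $\omega$, rank the entries by $g_i(\omega)$, and continue the ranking and the marking with dummy entries of infinite cost.

(a) Mark with probability $\eta$, and let $S_0$ consist of the marked entries of $S$ and the anchors. If the first marked entry at $\omega$ has rank $n$, then $b(\omega)=b_n(\omega)$ and $\xi(\omega)<n$. By Lemma 1, the average of $\mathbb E[\xi b^q]$ over the marking is at most

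$$\sum_{n\ge1}\eta(1-\eta)^{n-1}C\kappa^2n^3z(S)\le C\kappa^2\eta^{-3}z(S).$$

By Markov's inequality, some marking has $\mathbb E[\xi b^q]$ at most three times this bound and marks at most $3\eta K$ entries of $S$.

(b) Mark with probability $28\eta\le1/2$, and delete the marked entries that are not anchors. The number deleted is binomial with mean at least $14\eta K\ge14$. By Chebyshev's inequality, it is below $7\eta K$ with probability less than $1/3$.

If the first unmarked entry at $\omega$ has rank $n$, then $g_{S_1}(\omega)=b_n(\omega)$. Since $b_1=g_S$, the nonnegative quantity $z(S_1)-z(S)$ has mean at most

$$\sum_{n\ge2}(28\eta)^{n-1}C\kappa^2n^2z(S)\le C\kappa^2\eta\,z(S).$$

Markov's inequality completes the proof. $\square$

The third lemma is a dimension-free counterpart of the separator theorem for balls of Miller et al. (1997). Its last step follows the smallest-ball argument of Har-Peled (2011). Log-concavity supplies the packing bound that usually comes from the dimension.

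**Lemma 3.** *Let $B_i=B(t_i,R_i)$, $i\in I$, be finitely many balls containing pairwise disjoint Borel sets $A_i\subseteq B_i$. Let each $\nu_i$ be one of $J$ given finite log-concave measures. Suppose that $M\ge2$, $\Lambda\ge\max\{M,J\}$ and $\lambda>0$, and that for every $i\in I$,*

$$\nu_i(B(t_i,aR_i))\le M^a\nu_i(A_i)\ \ \text{for all }a\ge1,\qquad\lambda\le R_i^q\,\nu_i(A_i)\le\Lambda\lambda.\tag{10}$$

*Then, for $0<\eta\le1$, one can delete at most $\eta|I|$ indices and partition the rest into groups of size at most $\Lambda^{C(\log M)/\eta}$, so that balls from different groups are disjoint.*

*Proof.* **Overlap.** We claim that for $a\ge1$, every point lies in at most $\Lambda^2M^{2a+1}$ of the balls $B(t_j,aR_j)$.

Among the indices whose dilated balls contain the point, consider those with a given measure $\nu$. Let $i$ have the largest radius. Their sets $A_j$ are disjoint, lie in $B(t_i,(2a+1)R_i)$, and satisfy $\nu(A_j)\ge\lambda/R_i^q\ge\nu(A_i)/\Lambda$. By (10), there are at most $\Lambda M^{2a+1}$ of them. Summing over the $J\le\Lambda$ measures proves the claim.

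**Packing.** Suppose a subfamily has radii at most $D/8$, and its centers lie in a ball of radius $3D$ and are pairwise more than $D/2$ apart. We claim it has at most $\Lambda^{51}$ members.

Again fix the measure $\nu$, but now choose $i$ to minimize $\nu(B_i)$. Put $\tau=8R_i/D\le1$, and consider the balls

$$B_j'=(1-\tau)B_i+\tau B_j.$$

Their radii are at most $2R_i$. Their centers are pairwise more than $4R_i$ apart and lie within $48R_i$ of $t_i$. So they are disjoint subsets of $B(t_i,50R_i)$. By (2) and the choice of $i$, we have $\nu(B_j')\ge\nu(B_i)\ge\nu(A_i)$. By (10), there are at most $M^{50}$ of them, and the claim follows.

**Separation.** Put

$$k=\lceil156(\log\Lambda)/\eta\rceil,\qquad P=\Lambda^2M^{8k+3},\qquad n=\lceil2P/\eta\rceil.$$

If $|I|\le n$, use a single group. Otherwise, let $D$ be the least radius for which a ball $B(t,D)$ about one of the centers contains at least $n$ centers, counted with multiplicity. The overlap bound gives $D>0$.

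Let $I(u)$ be the set of indices whose balls meet $B(t,u)$. Call $i$ *small* if $R_i\le D/(2k)$, and *large* otherwise. A large $i\in I(2D)$ has $\|t-t_i\|\le(4k+1)R_i$, so there are at most $P$ such indices.

The small indices of $I(2D)$ have centers in $B(t,3D)$. A maximal set of these centers that are pairwise more than $D/2$ apart has at most $\Lambda^{51}$ members. The balls of radius $D/2$ about its members cover all these centers, and each contains fewer than $n$ by the choice of $D$. Hence

$$n\le|I(D)|\le|I(2D)|\le\Lambda^{51}n+P\le\Lambda^{52}n.$$

Let $u_j=D+jD/k$. For some $j\in\{0,\dots,k-1\}$,

$$|I(u_{j+1})|\le\Lambda^{52/k}|I(u_j)|\le(1+\eta/2)|I(u_j)|.$$

Make the small indices of $I(u_j)$ a group, and delete the rest of $I(u_{j+1})$. This deletes at most $(\eta/2)|I(u_j)|+P\le\eta|I(u_{j+1})|$ indices. The balls of the group lie in $B(t,u_{j+1})$, so they miss every ball indexed outside $I(u_{j+1})$.

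Repeat on $I\setminus I(u_{j+1})$, which inherits the hypotheses. Every group has at most $\Lambda^{52}n\le\Lambda^{C(\log M)/\eta}$ members. $\square$

*Proof of Theorem 1.* Let $O$ be an optimal candidate set. If $K\le s$, apply (8) to $O$. So assume $K>s$ and $z(S)>0$, and extend $S$ and $O$ to lists by repetition.

Put $\theta=\varepsilon/30$ and $\eta=c\varepsilon/\kappa^2$, with $c$ small. The bound on $s$ ensures that $\eta K\ge J$. Lemma 2(b) gives a sublist $O'$ of $O$ with

$$|O'|\le(1-7\eta)K,\qquad z(O')\le(1+\varepsilon/2)z_K.\tag{11}$$

Apply Lemma 2(a) to $S$ to obtain the reserve $S_0$ and the functions $b$ and $\xi$. Write $\nu^\ell=\pi_\ell\mu_\ell$.

**Step 1: pieces.** For an entry $i\in S$ and a scale $r$, define

$$A_{i,r}=\{\omega\in V_i:\ r\le b(\omega)<2r,\ \ b(\omega)>(1+\theta)g_S(\omega)\},$$

$$A_{i,r}^+=\{\omega\in\Omega:\ g_i(\omega)<b(\omega),\ \ b(\omega)\ge r/2\}.$$

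By (3), $A_{i,r}\subseteq B(t_i,4\kappa r)$. On $A_{i,r}$ we have $b-g_i>\theta r/2$. By (A2), the set $A_{i,r}^+$ therefore contains every point of $\Omega$ within distance $\theta r/4$ of a point of $A_{i,r}$.

A point $\omega$ lies in at most $\xi(\omega)$ of the sets $A^+_{i,r}$ at each scale, and only at scales $r\le2b(\omega)$. So, for an absolute constant $C_1\ge1$,

$$\sum_{i,r}r^q\mu(A_{i,r}^+)\le8\,\mathbb E[\xi b^q]\le Z:=C_1\kappa^2\eta^{-3}z(S).\tag{12}$$

**Step 2: expansion or limited growth.** Put

$$\Gamma=\frac{4Z}{\theta z(S)},\qquad M=\Gamma^{64\kappa/\theta}.$$

Both numbers depend only on $\kappa$ and $\varepsilon$. Call a triple $(i,r,\ell)$ *thin* if $\nu^\ell(A_{i,r}^+)\ge\Gamma\nu^\ell(A_{i,r})$, and *thick* otherwise. By (12),

$$\sum_{(i,r,\ell)\text{ thin}}\ \int_{A_{i,r}}b^q\,d\nu^\ell\le4Z/\Gamma=\theta z(S).\tag{13}$$

Now let $(i,r,\ell)$ be thick, so that $\nu^\ell(A_{i,r})>0$. For $a\ge1$, put $B=B(t_i,8\kappa ra)$ and $\tau=\theta/(64\kappa a)$. Moving a point of $A_{i,r}$ a fraction $\tau$ of the way to a point of $B$ displaces it by at most $16\kappa ra\tau=\theta r/4$. By (2),

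$$\nu^\ell(A_{i,r})^{1-\tau}\nu^\ell(B)^\tau\le\nu^\ell(A^+_{i,r})<\Gamma\nu^\ell(A_{i,r}).$$

Rearranging gives

$$\nu^\ell(B(t_i,8\kappa ra))\le M^a\nu^\ell(A_{i,r})\qquad\text{for all }a\ge1.\tag{14}$$

**Step 3: one ball per entry.** For a fixed pair $(i,\ell)$, the thick scales are bounded above. Indeed, the sets $A_{i,r}$ are disjoint, while (14) gives $\nu^\ell(A_{i,r})\ge\pi_\ell/(2M)$ for all sufficiently large thick $r$.

Let $r_{i\ell}$ be the largest thick scale, and let $w_{i\ell}=r_{i\ell}^q\,\nu^\ell(A_{i,r_{i\ell}})$. Set $w_{i\ell}=0$ if no scale is thick. Call the pair *light* if

$$w_{i\ell}<\lambda_0:=\frac{\theta z(S)}{4MJK}.$$

All thick pieces of a pair lie in $B(t_i,8\kappa r_{i\ell})$, and $b<2r_{i\ell}$ on them. By (14) with $a=1$, the $\nu^\ell$-integral of $b^q$ over these pieces is at most $4Mw_{i\ell}$. Hence

$$\sum_{\substack{(i,r,\ell)\text{ thick}\\(i,\ell)\text{ light}}}\ \int_{A_{i,r}}b^q\,d\nu^\ell\le\theta z(S).\tag{15}$$

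Call an entry $i$ *heavy* if $w_{i\ell}>Z/(\eta K)$ for some $\ell$. By (12), at most $\eta K$ entries are heavy.

Let $I$ consist of the entries that are not heavy and have a pair that is not light. For $i\in I$, choose such a pair $(i,\ell)$ with the largest $r_{i\ell}$, and put

$$R_i=8\kappa r_{i\ell},\qquad B_i=B(t_i,R_i),\qquad A_i=A_{i,r_{i\ell}},\qquad\nu_i=\nu^\ell.$$

The sets $A_i\subseteq V_i$ are disjoint. The hypotheses of Lemma 3 hold with $\lambda=(8\kappa)^q\lambda_0$ and

$$\Lambda=\frac{Z}{\eta K\lambda_0}=\frac{MJ\Gamma}{\eta}.$$

The lemma deletes at most $\eta K$ entries of $I$ and divides the rest into groups of size at most $n_1=\Lambda^{C(\log M)/\eta}$.

**Step 4: the swaps.** For each group $G$, let

$$O_G=\Big\{o\in O':\ t_o\in\bigcup_{i\in G}B_i\Big\}.$$

These sublists are disjoint. Call $G$ *overloaded* if $|O_G|>|G|/\eta$. The overloaded groups contain at most $\eta K$ entries of $S$ in total.

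We *freeze* the reserve, the heavy entries, the deleted entries and the overloaded groups. At most $7\eta K$ entries are frozen. By (11), we can append repeated entries to $O'$ until its length equals the number of unfrozen entries of $S$.

Form a block $(G,O_G)$ for each group that is not overloaded. Such a group contains no reserve entry, because the pieces of reserve entries are empty. Make every other unfrozen entry of $S$, and every other entry of $O'$, a block by itself. Each block has at most $n_2=\lceil n_1/\eta\rceil$ entries from either list.

The *imbalance* of a block is its number of entries from $O'$ minus its number from $S$. The imbalances lie in $[-n_2,n_2]$ and sum to zero. Order the blocks so that all partial sums stay in this interval, by always choosing an imbalance of sign opposite to a nonzero current sum. Among any $2n_2+2$ consecutive partial sums, two coincide. Removing the blocks between them and repeating, we partition the blocks into families of total imbalance zero, each with at most $2n_2+1$ blocks.

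Each family $U$ defines a swap: remove its entries of $S$ and insert its entries of $O'$. Call the result $S_U$. There are at most $K$ swaps, and each keeps the reserve. Each exchanges at most $n_2(2n_2+1)$ entries. Since

$$\log M=O\big((\kappa/\varepsilon)\log(2\kappa/\varepsilon)\big),\qquad\log\Lambda=O(\log M+\log J),\qquad1/\eta=O(\kappa^2/\varepsilon),$$

this number is at most $(2J)^{C(\kappa/\varepsilon)^5}$. So (8) applies to every $S_U$.

**Step 5: summing over the swaps.** Fix $\ell$ and $\omega\in V_i$. Let $o$ be a best entry of $O'$ at $\omega$, chosen among the entries present before padding. We claim that at $\omega$,

$$\sum_U\big(g_{S_U}^q-g_S^q\big)\le g_{O'}^q-g_S^q+e.\tag{16}$$

Here $e=(b^q-\max\{g_S,g_{O'}\}^q)_+$ if $i$ is removed by a swap that does not insert $o$, and $e=0$ otherwise.

Swaps that keep $i$ contribute at most zero, and the swap inserting $o$ contributes at most $g_{O'}^q-g_S^q$. This proves (16) unless a different swap removes $i$. In that case, the removing swap contributes at most $b^q-g_S^q$, and the inserting swap contributes at most $\min\{g_S,g_{O'}\}^q-g_S^q$. Adding these two bounds proves (16).

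If $b\le(1+\theta)g_S$, then $e\le3\theta g_S^q$. Otherwise $\omega$ lies in some piece $A_{i,r}$. If $(i,r,\ell)$ is thin or $(i,\ell)$ is light, we use $e\le b^q$ together with (13) and (15).

In the remaining case, $e=0$. To see this, suppose $e>0$. Then $i$ is unfrozen and has a pair that is not light, so it lies in a group $G$ that is not overloaded, and $8\kappa r\le R_i$. Also $g_o(\omega)<b(\omega)<2r$. By (3),

$$\|t_o-t_i\|\le\|t_o-\omega\|+\|\omega-t_i\|\le8\kappa r\le R_i.$$

Thus $o\in O_G$, and one swap both removes $i$ and inserts $o$. This contradicts $e>0$.

Integrate (16) against $\nu^\ell$, sum over $\ell$, and use (8):

$$-\theta z(S)\le\sum_U\big(z(S_U)-z(S)\big)\le z(O')-z(S)+5\theta z(S).$$

With (11), this gives $(1-\varepsilon/5)z(S)\le(1+\varepsilon/2)z_K$. Hence $z(S)\le(1+\varepsilon)z_K$. $\square$

### 3.2 Approximation schemes

Suppose that the weights $\pi_\ell$ are known and that each $\mu_\ell$ can be sampled. For $J=1$, this is ordinary sample access. Running times count arithmetic operations, samples and evaluations of $f$.

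**Algorithm 1** (multi-swap local search, with $s$ the least integer allowed by Theorem 1)

1. Draw $N$ samples from each $\mu_\ell$. Let $\hat z_\ell(S)$ be the sample average of $g_S^q$, and put $\hat z=\sum_\ell\pi_\ell\hat z_\ell$.
2. If $K\le s$, return a candidate set minimizing $\hat z$.
3. Let $S$ contain, for each $\ell$, a single decision minimizing $\hat z_\ell$.
4. While some $s$-neighbor $S'$ has $\hat z(S')<(1-\varepsilon/(60K))\,\hat z(S)$, replace $S$ by $S'$.
5. Return $S$.

**Corollary 1.** *Assume (A1)–(A3) and the sample access above. Fix $J$, $\kappa$ and $\varepsilon$. For some $N$ polynomial in $K$, $\log|X|$ and $\log(1/\delta)$, the following holds with probability at least $1-\delta$. Algorithm 1 solves a number of problems of the form (6) that is polynomial in $K$, and returns $S$ with $z(S)\le(1+\varepsilon)z_K$. If $X$ is listed explicitly, its running time is polynomial.*

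*Proof.* Fix $\ell$ and a candidate set $S$, and write $z_\ell(S)=\int g_S^q\,d\mu_\ell$. Let $a$ be the anchor for $\mu_\ell$. Lemma 1 with $n=K+1$ gives

$$D^q:=\int g_a^q\,d\mu_\ell\le C\kappa^2K^2z_\ell(S).\tag{17}$$

By (3) and Markov's inequality, $\mu_\ell(B(t_a,4\kappa D))\ge1/2$. Integrating the tail bound (4) gives

$$\Big(\int\|\omega-t_a\|^r\,d\mu_\ell\Big)^{1/r}\le C\kappa rD\qquad(r\ge1).\tag{18}$$

Since $g_S(\omega)\le D+\|\omega-t_a\|$, the $L^r$ norm of $g_S^q$ is at most $C\kappa^4K^2r^2z_\ell(S)$.

For $r\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $L^r$ error of an average of $N$ independent copies by $C\sqrt{r/N}$ times the $L^r$ norm of one copy. Take

$$\tau=\frac{\varepsilon}{120K},\qquad r=2+K\log|X|+\log(J/\delta),\qquad N=\lceil C\kappa^8K^4r^5/\tau^2\rceil.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat z_\ell(S)-z_\ell(S)|\le\tau z_\ell(S)$ for all $\ell$ and all candidate sets $S$.

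On this event the output satisfies (8), because $(1-2\tau)(1-\tau)/(1+\tau)\ge1-4\tau$. Applying (17) to an optimal set shows that the initial set costs at most $C\kappa^2K^2z_K$. So there are $O((K/\varepsilon)\log(2\kappa K))$ iterations. Each solves at most $(K+1)^s$ problems (6). For explicit $X$, each of these is solved by trying at most $|X|^s$ tuples. $\square$

In particular, $X$ may be the pool produced by the scenario-based heuristic of Aakash et al. The guarantee is then relative to the best candidate set in that pool. For $K$-means, the sampling idea of Inaba et al. (1994) gives a pool that competes with unrestricted centers.

**Corollary 2.** *Fix $\varepsilon>0$. Given samples from a log-concave distribution on $\mathbb R^m$, one can compute, in time polynomial in $m$ and $K$, a set of at most $K$ centers whose Euclidean $K$-means cost is at most $1+\varepsilon$ times the optimum with probability at least $2/3$.*

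*Proof.* Assume $\varepsilon\le1$. Put $r=\lceil C/\varepsilon\rceil$, $\beta=c\varepsilon^2/K^5$ and $L=\lceil CrK/\beta\rceil$. Let $X$ consist of all averages of $r$ of the first $L$ samples, with repetitions allowed. Let $O$ be an optimal set of centers.

Serve each cell of $O$ that has probability at least $\beta$ by the average of the first $r$ samples falling in it. With probability at least $0.9$, all these samples are among the first $L$. The expected excess over the cost of the cell's centroid is $1/r$ times that cost.

Serve the remaining cells, if there are any, by the first sample. They have total probability at most $K\beta$. By Cauchy–Schwarz, (17) and (18), their expected cost is at most $C\sqrt{K\beta}\,K^2z(O)$.

For suitable constants, Markov's inequality shows that $X$ contains a candidate set of cost at most $(1+\varepsilon/3)z(O)$ with probability at least $0.8$. Apply Corollary 1 to $X$, using fresh samples, accuracy $\varepsilon/3$ and $\delta=0.1$. $\square$

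### 3.3 The relaxation of the assignment formulation

If errors are measured against the spread of the distribution, single swaps are enough and the growth condition is not needed.

**Theorem 2.** *Let $\mu$ be log-concave, let every $f(\cdot,x)$ be 1-Lipschitz on $\Omega$, and let $K\ge5$. Put $\Delta=\min_t(\mathbb E\|\omega-t\|^2)^{1/2}$. If no 1-neighbor of the candidate set $S$ is cheaper than $S$, then*

$$z_K-z_K^{\rm LP}\le z(S)-z_K^{\rm LP}\le\frac{14\,\Delta}{\log(K/4)}.$$

*Proof.* The case $\Delta=0$ is trivial. Extend $S$ to a list, write $f_S=\min_{i\in S}f(\cdot,i)$, and put $\varphi_i=f_{S-i}-f_S$. These functions are nonnegative and 2-Lipschitz, and the sets $\{\varphi_i>0\}$ are disjoint.

We begin with the standard interchange argument (Nemhauser et al. 1978). For every $v\in X$ and $i\in S$,

$$\mathbb E(f_S-f(\cdot,v))_+\le z(S-i)-z(S-i+v)\le\mathbb E\varphi_i.$$

Multiplying by $\sigma_v$ and using the constraints of (7) gives

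$$z(S)-z_K^{\rm LP}\le K\min_i\mathbb E\varphi_i.\tag{19}$$

Let $p_i=\mu(\varphi_i>0)$ and $I=\{i:p_i\le2/K\}$, so that $|I|\ge K/2$. Let $t$ attain $\Delta$. Put $B=B(t,\sqrt2\Delta)$ and $w(\omega)=\|\omega-t\|+\sqrt2\Delta$. Then $\mu(B)\ge1/2$.

Fix $i\in I$ and $0<u<1$, and let $A=\{\varphi_i>2uw\}$. Moving a point of $A$ a fraction $u$ of the way to a point of $B$ keeps $\varphi_i$ positive. By (2), $\mu(A)^{1-u}2^{-u}\le p_i$, so

$$\mu(A)\le p_i(2p_i)^{u/(1-u)}\le p_i(4/K)^u.$$

For $u\ge1$ the set $A$ is empty, since otherwise $\varphi_i>0$ on $B\cap\Omega$ and $p_i\ge1/2$.

Thus $Y=\sum_{i\in I}\varphi_i/(2w)$ satisfies $\Pr(Y>u)\le(4/K)^u$, and $\mathbb EY^2\le2/\log^2(K/4)$. By Cauchy–Schwarz,

$$K\min_i\mathbb E\varphi_i\le2\sum_{i\in I}\mathbb E\varphi_i=4\,\mathbb E[wY]\le\frac{4\sqrt2(1+\sqrt2)\Delta}{\log(K/4)}.$$

Together with (19), this proves the theorem. $\square$

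In Example 2 with log-concave demands, (4) gives $\Delta\le C\alpha\,\mathbb E\|\omega\|_1\le C\kappa\,z_K^{\rm LP}$. The relative integrality gap is then $O(\kappa/\log K)$, for any number of facilities and customers. This is an asymptotic statement, and it does not account for the size of the gaps that Aakash et al. observe at small $K$.

Some assumption on the distribution is needed in Theorem 1. Every finite metric embeds isometrically in $\ell_\infty$, so without (A1) the examples of Arya et al. (2004) apply. The following proposition, proved in Appendix A, gives the other limits.

**Proposition 1.** *For every even $K\ge2$, there are instances of (1) with independent exponential parameters and nonnegative 1-Lipschitz costs having each of the following properties.*

*(a) Condition (A3) holds with $\kappa=3$, and some candidate set $S$ has no cheaper $(K/2)$-neighbor, although $z(S)\ge(1+1/(15\log K))z_K>0$.*

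*(b) Some candidate set $S$ has no cheaper $(K/2)$-neighbor, although $z(S)>z_K=0$.*

*(c) The integrality gap satisfies $z_K-z_K^{\rm LP}\ge c\Delta/\log K$.*

By (a), Theorem 1 needs $s\ge e^{\Omega(1/\varepsilon)}$ even for $J=1$ and $\kappa=3$. By (b), condition (A3) cannot be dropped. By (c), Theorem 2 is tight up to a constant factor.

## 4 Conclusion and future work

For distance-like costs and mixtures of boundedly many log-concave distributions, a nearly optimal candidate set can be found by revising a bounded number of decisions at a time. The swap size we obtain is far too large for direct use. For fixed $J$ and $\kappa\ge3$, the logarithm of the required size lies between $\Omega(1/\varepsilon)$ and a polynomial in $1/\varepsilon$, and its exact order is open. We also do not know whether the one-column pricing problem alone supports an approximation scheme when $X$ is given implicitly.

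## Appendix A: Proof of Proposition 1

### A.1 The instances

Let $\omega_1,\dots,\omega_n$ be independent exponential variables with mean one. Let $\Omega=\mathbb R^n_+$, and use the norm $3\|\cdot\|_\infty$. Identify each decision with a nonempty subset of $[n]$. For $a\in\{1,2\}$, put

$$f(\omega,x)=a\max_{j\in[n]}\omega_j-\max_{j\in x}\omega_j.$$

This cost has the form (1), since it equals

$$\min\{ay_0-\omega^\top y:\ y_0\ge\omega_j\ \ \forall j,\ \ 0\le y\le x,\ \ \mathbf 1^\top y=1\}.$$

It is nonnegative and 1-Lipschitz. For $a=2$ it is at least $\|\omega\|_\infty$, so (A3) holds with $\kappa=3$.

The expected maximum of $k$ of the variables is the harmonic number $H_k$. If the members of $S$ cover $k$ indices, then

$$z(S)=aH_n-H_k.$$

### A.2 Local optima

Arrange $n=3K^2/2$ indices in a grid with $3K/2$ rows and $K$ columns. Let $X$ consist of the first $K$ rows and all $K$ columns, and let $S$ consist of those rows.

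Removing $u\le K/2$ rows and inserting $v\le u$ columns covers

$$(K-u)K+v(K/2+u)\le K^2-u(K/2-u)\le K^2$$

indices. So no $(K/2)$-neighbor is cheaper than $S$. The columns cover all indices, so

$$z_K=(a-1)H_n,\qquad z(S)-z_K=H_n-H_{K^2}\ge\tfrac13.$$

Taking $a=2$ and using $H_n\le5\log K$ proves (a). Taking $a=1$ proves (b).

### A.3 The integrality gap

Let the indices be the $n=K(2K-1)$ edges of the complete graph on $2K$ vertices. Let $X$ consist of the vertex stars, and take $a=1$.

In (7), set $\sigma_v=1/2$ for every star. Split each realization equally between the two stars that contain its largest coordinate. This shows that $z_K^{\rm LP}=0$.

Any $K$ stars miss at least $K(K-1)/2$ edges, so $z_K\ge K(K-1)/(2n)\ge1/6$. Finally, $\Delta\le3(\mathbb E\|\omega\|_\infty^2)^{1/2}\le C\log K$, which proves (c). $\square$
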